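# Tight bounds for normalization with lambda-typed bounded polymorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of normalization in Weber's system $\mathtt d_{\le}$, a lambda-typed calculus with a hierarchy of self-typed constants $\tau_n:\tau_n$. For fixed $k$, consider closed valid expressions with $N$ nodes over $\tau_0,\dots,\tau_k$. Their longest reduction, their largest normal form and the time needed to decide their congruence are towers of twos of height $\Theta(N^{k+1})$. If all constants are allowed, each counting as one node, the height is $2^{\Theta(N)}$.

The lower bounds use only constants, variables, universal abstraction and application. They also hold for deciding validity. The upper bounds cover all operators, and so give strong normalization without Weber's restriction on case distinction. The proof constructs finite models. These also show that, at every level, only regular languages of Church-encoded words can be decided.

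## 1 Introduction

### 1.1 Overview of this document

The results are stated in Section 1.2, and Section 2 recalls the calculus. Section 3 constructs the examples behind the lower bounds. Section 4 develops a finite semantics, derives the upper bounds and completes the proofs. Section 5 discusses earlier work and what remains open.

### 1.2 Overview of the results

In Weber's system $\mathtt d$ [14], one binder $[x:a]b$ serves as both function and dependent product, and any valid expression may be used as a type. Appendix D of [15] adds constants $\tau_0,\tau_1,\dots$ and an inclusion relation. Roughly, $\tau_n$ is a type of itself and of everything built from smaller constants. The result is called $\mathtt d_\le$. Weber proves strong normalization for $\mathtt d$, and for $\mathtt d_\le$ under a restricted rule for case distinction. He gives no bounds. He also suggests viewing the successive levels as approximations of the calculus of constructions.

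We ask how far these normalization results can be strengthened, and what an additional level contributes. Put
$$\exp_0(x)=x,\qquad \exp_{n+1}(x)=2^{\exp_n(x)},\qquad \mathrm{tow}(n)=\exp_n(1),$$
rounding real arguments of $\mathrm{tow}$ down. The *size* $|a|$ of an expression is the number of nodes of its syntax tree, annotations included. Each variable and constant is one node. *Core* expressions use only constants, variables, $[x:a]b$ and application.

**Theorem A (Upper bound).** There is a constant $c$ with the following property. Let $a$ be a closed valid expression of $\mathtt d_\le$ of size $N$ with at most $k+1$ different constants. Then the length of every reduction sequence from $a$, and the size of every reduct, are at most
$$\mathrm{tow}\left(c\binom{N+k+2}{k+1}\right).$$
This is $\mathrm{tow}(O(N^{k+1}))$ for fixed $k$, and $\mathrm{tow}(2^{O(N)})$ in general.

Open expressions are covered by abstracting over their context.

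**Theorem B (Lower bound).** For every $k\ge0$ there is an $\varepsilon>0$ such that, for all large $N$, some closed valid core expression over $\tau_0,\dots,\tau_k$ of size at most $N$ has a normal form of size at least $\mathrm{tow}(\varepsilon N^{k+1})$. Every reduction to this normal form has at least that many steps. If all constants are allowed, the same holds with $\mathrm{tow}(2^{\varepsilon N})$.

**Theorem C (Decision problems).** Fix $k$ and consider closed inputs over $\tau_0,\dots,\tau_k$ of total size $N$. Congruence of valid expressions is decidable in time $\mathrm{tow}(O(N^{k+1}))$. For some $\varepsilon>0$, neither this problem nor validity is decidable in deterministic time $\mathrm{tow}(\varepsilon N^{k+1})$, even for core expressions. If all constants are allowed, the same holds with heights $2^{O(N)}$ and $2^{\varepsilon N}$.

Thus each new constant raises the degree of the tower's height by exactly one. In contrast, no new languages become decidable after $\tau_1$. Write $\tau=\tau_0$, and $[a\Rightarrow b]$ for $[x:a]b$ with $x$ not free in $b$. For words $w=w_1\dots w_\ell$ over $\{1,\dots,r\}$, put
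$$\begin{aligned}
\mathrm{Str}_n&=[t:\tau_n][f_1:[t\Rightarrow t]]\cdots[f_r:[t\Rightarrow t]][x:t]\,t,\\
\bar w&=[t:\tau_n][f_1:[t\Rightarrow t]]\cdots[f_r:[t\Rightarrow t]][x:t]\,(f_{w_1}\cdots(f_{w_\ell}\,x)\cdots).
\end{aligned}$$
Let $\mathrm{Bool}=[\tau\Rightarrow[\tau\Rightarrow\tau]]$, $\mathsf{yes}=[x:\tau][y:\tau]x$ and $\mathsf{no}=[x:\tau][y:\tau]y$. A closed $p:[\mathrm{Str}_n\Rightarrow\mathrm{Bool}]$ *decides* a language if $(p\,\bar w)$ is congruent to $\mathsf{yes}$ for its members and to $\mathsf{no}$ for all other words.

**Theorem D (Definable predicates).** Let $n\ge1$.

- *i:* A language is decided by a closed expression of type $[\mathrm{Str}_n\Rightarrow\mathrm{Bool}]$ if and only if it is regular.
- *ii:* No closed expression of type $[\mathrm{Str}_n\Rightarrow[\mathrm{Str}_n\Rightarrow\mathrm{Bool}]]$ decides equality of words, even for $r=1$.

The expressions in Theorem D may use constants of any level.

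The mechanism behind these results can be seen in $H=[x:\tau_1][x\Rightarrow x]$. The expressions $(H\,\tau)$, $(H\,(H\,\tau))$, and so on, all have type $\tau_1$. But $H$ does not have type $[\tau_1\Rightarrow\tau_1]$, so a numeral cannot iterate it at that type. One can write out $m$ applications of $H$ and abstract over the result, at the price of one level. Repeating this gives the lower bound. The upper bound shows that dependent types and conversion offer nothing better.

## 2 Definition of $\mathtt d_\le$

### 2.1 Expressions and reduction

Expressions are generated by
$$\begin{aligned}
a,b,c,d::={}&\tau_n\mid x\mid[x:a]b\mid(a\,b)\mid[x!a]b\mid[x\doteq a^b,c:d]\mid a.1\mid a.2\\
&\mid[a,b]\mid[a+b]\mid[a,:b]\mid[:a,b]\mid[a\,?\,b]\mid\neg a .
\end{aligned}$$
In the abstractions $[x:a]b$ and $[x!a]b$, the variable $x$ has *annotation* $a$ and scope $b$. In the protected definition $[x\doteq a^b,c:d]$, it has annotation $b$ and scope $d$. We write $\oplus_x(a,b)$ for either abstraction, and $[a\oplus b]$ for a product $[a,b]$ or a sum $[a+b]$. Bound variables are renamed as needed.

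Reduction $\to$ applies one of the following rules at any position.

- ($\beta$) $(\oplus_x(a,b)\,c)\to b[c/x]$, $\;([a?b]\,[c,:d])\to(a\,c)$, $\;([a?b]\,[:c,d])\to(b\,d)$.
- ($\pi$) $[x\doteq a^b,c:d].1\to a$, $\;[x\doteq a^b,c:d].2\to c$, $\;[a\oplus b].1\to a$, $\;[a\oplus b].2\to b$.
- ($\nu$) $\neg\neg a\to a$, $\;\neg[a,b]\to[\neg a+\neg b]$, $\;\neg[a+b]\to[\neg a,\neg b]$, $\;\neg[x:a]b\to[x!a]\neg b$, $\;\neg[x!a]b\to[x:a]\neg b$. Also $\neg a\to a$ if $a$ is a constant, protected definition, injection or case distinction.

Congruence $=_\lambda$ is the equivalence generated by reduction.

### 2.2 Typing and inclusion

An expression is *valid* under $\Gamma$, written $\Gamma\vdash a$, if it has a type. The three relations $a:b$, $a\le b$ and $a<\tau_n$ are defined simultaneously. The common context $\Gamma$ is omitted, except in the first three rules.

| Rule | Premises | Conclusion |
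|---|---|---|
| ax | | $\vdash\tau_n:\tau_n$ |
| start | $\Gamma\vdash a$ | $\Gamma,x:a\vdash x:a$ |
| weak | $\Gamma\vdash a:b$; $\;\Gamma\vdash c$ | $\Gamma,x:c\vdash a:b$ |
| conv | $a:b$; $\;b=_\lambda c$; $\;c$ valid | $a:c$ |
| inc | $a:b$; $\;b\le c$ | $a:c$ |
| abs | $x:a\vdash b:c$ | $\oplus_x(a,b):[x:a]c$ |
| appl | $a:[x:c]d$; $\;b:c$ | $(a\,b):d[b/x]$ |
| def | $a:b$; $\;c:d[a/x]$; $\;x:b\vdash d$ | $[x\doteq a^b,c:d]:[x!b]d$ |
| ch | $a:[x!b]c$ | $a.1:b$ and $a.2:c[a.1/x]$ |
| prd, sum | $a:c$; $\;b:d$ | $[a\oplus b]:[c,d]$ |
| pr | $a:[b,c]$ | $a.1:b$ and $a.2:c$ |
| inj | $a:b$; $\;c$ valid | $[a,:c]:[b+c]$ and $[:c,a]:[c+b]$ |
| case | $a:[c_1\Rightarrow d]$; $\;b:[c_2\Rightarrow d]$; $\;d$ valid | $[a?b]:[[c_1+c_2]\Rightarrow d]$ |
| neg | $a:b$ | $\neg a:b$ |
| refl$_\le$ | $a$ valid | $a\le a$ |
| emb$_\le$ | $a<\tau_n$ | $a\le\tau_n$ |
| abs$_\le$ | $x:a\vdash b\le c$ | $\oplus_x(a,b)\le\oplus_x(a,c)$ |
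| prsu$_\le$ | $a\le b$; $\;c\le d$ | $[a\oplus c]\le[b\oplus d]$ |
| ord$_<$ | $\tau_m,\tau_n$ valid; $\;m<n$ | $\tau_m<\tau_n$ |
| typ$_<$ | $a:b$; $\;b<\tau_n$ | $a<\tau_n$ |
| abs$_<$ | $a<\tau_n$; $\;x:a\vdash b<\tau_n$ | $\oplus_x(a,b)<\tau_n$ |
| prsu$_<$, inj$_<$ | $a,b<\tau_n$ | $[a\oplus b],\ [a,:b],\ [:a,b]<\tau_n$ |
| def$_<$ | $a,b,c<\tau_n$; $\;x:b\vdash d<\tau_n$ | $[x\doteq a^b,c:d]<\tau_n$ |

We use two facts from [15, Chapter 4 and Appendix D]. The first is the Church–Rosser property: congruent expressions have a common reduct. The second is context weakening: all three relations are preserved by inserting a fresh declaration with a valid annotation.

## 3 Examples

Fix $k\ge0$ and $m\ge2$, and put
$$M=m+m^2+\dots+m^{k+1}.$$
All expressions and derivations in this section lie in the core and use only $\tau_0,\dots,\tau_k$. Constants hidden in $O(\cdot)$ do not depend on $k$ or $m$.

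*Remark (Notational conventions).* We write $[a_1;\dots;a_s\Rightarrow b]$ for iterated arrows. *Simple types* are built with $\Rightarrow$ from $\tau$ and variables, which act as base types. Simply typed terms are core expressions, but we write them with $\lambda$ and suppress their annotations. A simple typing remains derivable when its base types are replaced by valid expressions.

To verify what a simply typed term computes, we interpret base types as sets and arrows as full function spaces. Put $\mathrm{Nat}(y)=[[y\Rightarrow y];y\Rightarrow y]$. The *numeral* $n$ at this type is the functional $f\mapsto f^n$.

### 3.1 Iterating a type operator

**Definition (Small expression).** For $1\le j\le k$, an expression $a$ is *$j$-small* under $\Gamma$ if $\Gamma\vdash a:b$ and $\Gamma\vdash b<\tau_j$ for some $b$. It is *$(k+1)$-small* if it is valid.

For $j\le k$, a $j$-small $a$ satisfies both $a<\tau_j$ and $a:\tau_j$. It is also $i$-small for $j\le i\le k+1$, since the index in a derivation of $b<\tau_j$ can be raised.

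**Definition (Step).** A *step* $(\Phi,I,e)$ under $\Gamma$ consists of:

- a simple type $\Phi(y)=[A_1;\dots;A_s\Rightarrow\tau]$ over $\tau$ and $y$;
- a list $I(y)$ of simple types over $\tau$, $y$ and variables of $\Gamma$;
- a list $e(y,u)$ of simply typed terms of types $I(\Phi(y))$, where $u$ is a list of variables of types $I(y)$.

Put $e^0(a,t)=t$ and $e^{i+1}(a,t)=e(\Phi^i(a),e^i(a,t))$.

Since $\tau:\tau$, we have $\Phi(a):\Phi(a)$ for every valid $a$. If $a$ is $i$-small with $i\le k$, then $\Phi(a)<\tau_i$. This self-typing keeps the annotations below short.

**Law 1 (Iteration).** Fix a step under $\Gamma$. Let $a$ be 1-small, let $t:I(a)$, and let $T$ be valid. Suppose $c(y,u):T$ holds under every extension of $\Gamma$ in which $y$ is a 1-small variable and $u$ are variables of types $I(y)$. Then there is an expression of type $T$ and size $O((k+1)m+|a|+|t|+|c|)$ that reduces to
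$$c\big(\Phi^M(a),\,e^M(a,t)\big).$$

*Proof.* A *$j$-template* consists of expressions $F(y)$, $K(y)$ and a list $f(y,u)$. Under every extension of its context, and for every $j$-small $b$, it must satisfy:

1. $K(b)$ is valid and $F(b):K(b)$. If $b$ is $i$-small with $i\le\min(j,k)$, then $K(b)<\tau_i$.
2. If $v:I(b)$, then $f(b,v):I(F(b))$.

Hence, if $b$ is $i$-small with $i\le j$, then so are $F(b)$ and every variable of type $K(b)$. The triple $(\Phi,\Phi,e)$ is a $(k+1)$-template.

*Chains.* For a $j$-template and an expression $s(y,u)$, define
$$C^s_0=s,\qquad C^s_{n+1}(y,u)=\Big(\big([y':K(y)][u':I(y')]\,C^s_n(y',u')\big)\ F(y)\ f(y,u)\Big).$$
Suppose $s(y,u):U(y)$ for all $j$-small variables $y$ and variables $u:I(y)$. Induction on $n\ge1$, using *abs* and *appl*, gives
$$C^s_n(b,v):U(F^n(b))$$
for all $j$-small $b$ and $v:I(b)$. The chain reduces to $s$ instantiated with the $n$-fold iterate of $(F,f)$ on $(b,v)$. For a template of bounded size, $C^s_n(y,u)$ has size $O(n)+|s|$. If $s$ does not use $u$, we omit $u$ and $f$ from the chain.

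*Descending one level.* Suppose a $(j+1)$-template is given, with $1\le j\le k$. A variable $x:\tau_j$ is $(j+1)$-small. Define
$$D=[x:\tau_j]\,C^{\Phi(y)}_m(x),\qquad D'=[x:\tau_j]\,\Phi(F^m(x)),\qquad d=[x:\tau_j][u:I(x)]\,C^{e(y,u)}_m(x,u).$$
Here $d$ is a list with one entry for each entry of $e$. The properties of chains give
$$D:D',\qquad D\to^*D',\qquad d:[x:\tau_j][u:I(x)]\,I(\Phi(F^m(x))),$$
and $D'$ is valid. Extend the context by
$$\Delta_j=\big(G:D,\quad H:[x:\tau_j]\,(G\,x),\quad h:[x:\tau_j][u:I(x)]\,I((H\,x))\big).$$
Rule *conv* gives $G:D'$, so these annotations are valid.

We claim that $\big((H\,y),(G\,y),(h\,y\,u)\big)$ is a $j$-template. Let $b$ be $j$-small. Then $b:\tau_j$, so
$$(H\,b):(G\,b)\qquad\text{and}\qquad(G\,b):\Phi(F^m(b)).$$
If $b$ is $i$-small with $i\le j$, then so is $F^m(b)$. Hence $\Phi(F^m(b))<\tau_i$, and *typ*$_<$ gives $(G\,b)<\tau_i$. Condition 2 follows from the type of $h$.

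The declarations $\Delta_j$ can be discharged. By *conv*,
$$D:D,\qquad D:[x:\tau_j]\,(D\,x),\qquad d:[x:\tau_j][u:I(x)]\,I((D\,x)).$$
So if $s:T$ under $\Delta_j$, then $(([\Delta_j]s)\ D\ D\ d):T$, where $[\Delta_j]$ abstracts over the declarations in order. This adds $O(m)$ nodes, and the new template again has bounded size.

*Assembly.* Start with $(\Phi,\Phi,e)$ and introduce $\Delta_k,\dots,\Delta_1$. Form $C^c_m(a,t)$ with the resulting 1-template, then discharge all declarations. The result has the required type and size.

Once the discharging redexes are contracted, the $j$-template computes $\Phi^{M_j}$ and $e^{M_j}$, where $M_{k+1}=1$ and $M_j=mM_{j+1}+1$. The final chain therefore performs $mM_1=M$ steps. ∎

### 3.2 Large numerals

**Law 2 (Large numerals).** Fix a 1-small simple type $Y$ ending in $\tau$. There is an expression of type $\mathrm{Nat}(Y)$ and size $O((k+1)m)$ that reduces to a simply typed term denoting the numeral $\mathrm{tow}(M)$.

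*Proof.* For $Z=[A_1;\dots;A_s\Rightarrow\tau]$, put
$$\mathrm{run}_Z=\lambda\xi\,z_1\dots z_s.\ \xi\,(\lambda g.\,g\,z_1\dots z_s).$$
Semantically, $\mathrm{run}_Z(\lambda\kappa.\kappa\,x)=x$. Take $\Phi(y)=[y;[y\Rightarrow\tau]\Rightarrow\tau]$, and let $I(y)$ list the types of
$$r:[[[y\Rightarrow\tau]\Rightarrow\tau]\Rightarrow y],\qquad v:[\mathrm{Nat}(y)\Rightarrow\mathrm{Nat}(Y)].$$
With $\mathrm{in}\,f=\lambda x\,\kappa.\ \kappa\,(f\,x)$ and $\mathrm{out}\,g=\lambda x.\ r\,(g\,x)$, the step is
$$r'=\mathrm{run}_{\Phi(y)},\qquad v'=\lambda n.\ v\Big(\lambda f.\ \mathrm{out}\big(n\,(\lambda g.\ \mathrm{in}(\mathrm{out}\,g\circ\mathrm{out}\,g))\,(\mathrm{in}\,f)\big)\Big).$$
If $r(\lambda\kappa.\kappa\,x)=x$ for all $x$, then $\mathrm{out}\circ\mathrm{in}$ is the identity. Consequently $v'(n)=v(2^n)$ for every numeral $n$.

Start from $Y$, $\mathrm{run}_Y$ and the identity. After $i$ steps, $v$ sends $n$ to $\exp_i(n)$. Apply Law 1 with $c=v\,(\lambda f\,x.\,f\,x)$. ∎

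### 3.3 Counters and Turing machines

**Law 3 (Simulation of machines).** Fix a deterministic one-tape Turing machine. Let $w$ be an input of length at most $\mathrm{tow}(M)$ on which it halts within $\mathrm{tow}(M)$ steps. In time polynomial in $k+m+|w|$, one can construct a closed expression of type $\mathrm{Bool}$ and size $O((k+1)m+|w|)$ that reduces to $\mathsf{yes}$ if $w$ is accepted and to $\mathsf{no}$ otherwise.

*Proof.* Interpret $\tau$ as a set with at least two elements. Let $S=[\tau;\dots;\tau\Rightarrow\tau]$ have sufficiently many arguments, and call its projections *symbols*. Two symbols are named 0 and 1. Every function from tuples of symbols to symbols is definable by nested selection.

*Counters.* Take $\Phi(y)=[y\Rightarrow S]$, and let $I(y)$ list the types of
$$\mathrm{up}:[y\Rightarrow\Phi(y)],\quad \mathrm{dn}:[\Phi(y)\Rightarrow y],\quad z:y,\quad p:[\mathrm{Nat}(y);y\Rightarrow y],\quad t:[\mathrm{Nat}(y);y\Rightarrow S].$$
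These data form a *counter modulo $q$* if $\mathrm{dn}\circ\mathrm{up}$ is the identity and there are sets $X_0,\dots,X_{q-1}$, with $z\in X_0$, such that for all numerals $n\ge q$:

- $p\,n$ maps $X_j$ into $X_{j-1\bmod q}$;
- $t\,n$ is 1 on $X_0$ and 0 on every other $X_j$.

On $S$ there is a counter modulo 2. Take $X_j=\{j\}$, $z=0$, $p=t=\lambda n\,s.\ \mathrm{not}\ s$, $\mathrm{up}=\lambda s\,x.\,s$ and $\mathrm{dn}=\lambda f.\,f\,0$.

For $n:\mathrm{Nat}(\Phi(y))$, abbreviate
$$\hat n=\lambda g\,x.\ \mathrm{dn}\big(n\,(\mathrm{up}\circ g\circ\mathrm{dn})\,(\mathrm{up}\,x)\big),\qquad \hat p=p\,\hat n,\qquad \hat t=t\,\hat n.$$
If $n$ is a numeral, then $\hat n$ is the same numeral at $y$. The step is
$$\begin{gathered}
\mathrm{up}'=\lambda f\,g.\ f(\mathrm{dn}\,g),\qquad \mathrm{dn}'=\lambda\xi\,x.\ \xi(\mathrm{up}\,x),\qquad z'=\lambda x.\,0,\\
p'=\lambda n\,f\,x.\ (f\,x)\ \mathrm{xor}\ (\mathrm{low}\,x),\qquad
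t'=\lambda n\,f.\ \mathrm{low}(\hat p\,z)\ \mathrm{and}\ \mathrm{not}\,f(\hat p\,z),
\end{gathered}$$
where
$$\mathrm{low}=n\,\Big(\lambda g\,x.\ \hat t\,x\ \ \mathrm{or}\ \ \big((\mathrm{not}\,f(\hat p\,x))\ \mathrm{and}\ g(\hat p\,x)\big)\Big)\,z'.$$

This turns a counter modulo $q$ into one modulo $2^q$. Clearly $\mathrm{dn}'\circ\mathrm{up}'$ is the identity. For $v<2^q$, let $X'_v$ consist of the functions that are equal on each $X_j$ to bit $j$ of $v$.

Let $f\in X'_v$ and $n\ge2^q$. By induction on $i$, after $i$ iterations the function defining $\mathrm{low}$ takes values in $\{0,1\}$ on all $X_j$. For $j<i$, its value on $X_j$ is 1 exactly when bits $0,\dots,j-1$ of $v$ vanish. Since $n\ge q$, this holds for all $j$ at the end. Hence $p'\,n$ subtracts one modulo $2^q$. As $\hat p\,z\in X_{q-1}$, the function $t'\,n$ tests for zero.

After $M$ steps we therefore have a counter modulo $q=\mathrm{tow}(M+1)$.

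*The computation.* Since $M\ge2$, we have $q\ge2\,\mathrm{tow}(M)+1$. So the computation fits on a circular tape with $q$ cells. Store the state in the scanned cell, so that a machine step is given by a rule $\delta$ on three neighbouring symbols. Let an accepting state create a special symbol that spreads to both neighbours, and let rejecting configurations remain unchanged.

An element $f$ of $\Phi(y)$ represents a tape if its value on $X_j$ is the content of cell $j$. Define
$$U=\lambda f\,x.\ \delta\big(f\,x,\ f(\hat p\,x),\ f(\hat p(\hat p\,x))\big),\qquad
\mathrm{cons}=\lambda s\,f\,x.\ \mathrm{if}\ \hat t\,x\ \mathrm{then}\ s\ \mathrm{else}\ f(\hat p\,x).$$
The function $U$ performs one machine step and rotates the tape by one cell. The initial tape $f_w$ is obtained by $|w|$ applications of $\mathrm{cons}$ to the constant blank function. If $n\ge\mathrm{tow}(M)+q$, then $n\,U\,f_w\,z$ is the special symbol exactly when $w$ is accepted.

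Let $c(y,u)$ bind $n$, by one redex, to the expression of Law 2 for $Y=\Phi(y)$ and parameter $m+2$. Its value is at least $\mathrm{tow}(M+2)$, which suffices. Let $c$ then map $n\,U\,f_w\,z$ to $\mathsf{yes}$ or $\mathsf{no}$. Since $\Phi(y)$ is 1-small whenever $y$ is, Law 1 applies.

The resulting expression reduces to a closed simply typed term of type $\mathrm{Bool}$. Its normal form is $\mathsf{yes}$ or $\mathsf{no}$, and the denotation just computed determines which. The size and time bounds follow from the construction. ∎

## 4 Properties

### 4.1 Overview

We interpret $\tau_n$ as the finite set of all values of height at most some number $R_n$. A derivation is sound once the gaps between these numbers are large enough. A model with heights at most $h$ then gives a translation into simply typed terms of order $O(h)$.

This alone does not bound $h$ in terms of the expression, because rule *conv* lets a derivation be far larger than its subject. The main step, Law 9, shrinks the gaps by comparing three models.

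### 4.2 Frames and values

**Definition (Frame).** A *frame* consists of:

- a finite nonempty set $L\subset\mathbb N$ of *levels*;
- strictly increasing natural numbers $R_n$ for $n\in L$, the first being 0;
- disjoint finite sets $\mathrm{At}_n$ of *atoms*, with $\tau_n\in\mathrm{At}_n$, each with an involution $\neg$ fixing $\tau_n$;
- for each $\alpha\in\mathrm{At}_n\setminus\{\tau_n\}$, a nonempty set $E(\alpha)\subseteq\mathrm{At}_n$ closed under $\neg$.

The *gaps* are the differences of consecutive $R_n$. A frame is *minimal* if the $\tau_n$ are its only atoms.

**Definition (Value).** We define values $v$ together with their height $\mathrm{ht}(v)$ and their *extension* $E(v)$. An atom in $\mathrm{At}_n$ is a value of height $R_n$. The *compound* values are:

- $\langle q,A,f\rangle$, with $q\in\{\forall,\exists,?\}$, a value $A$, and a map $f$ from $E(A)$ to values;
- $\langle q,v,w\rangle$, with $q\in\{\wedge,\vee\}$ and values $v,w$;
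- $\langle\mathrm{def},A,y,z\rangle$, with values $A,y,z$ such that $y\in E(A)$;
- $\langle\mathrm l,v\rangle$ and $\langle\mathrm r,v\rangle$, with a value $v$.

The first entry is the *tag*. The *components* are the other entries, with $f$ contributing all its values. The height of a compound value is one more than the largest height of a component. Extensions and negation are as follows.

| $v$ | Members of $E(v)$ | $\neg v$ |
|---|---|---|
| $\tau_n$ | all values of height $\le R_n$ | $\tau_n$ |
| $\langle\forall,A,f\rangle$ | all $\langle q,A,g\rangle$ with $g(y)\in E(f(y))$ for every $y\in E(A)$ | $\langle\exists,A,\neg\circ f\rangle$ |
| $\langle\exists,A,f\rangle$ | all $\langle\mathrm{def},A,y,z\rangle$ with $z\in E(f(y))$ | $\langle\forall,A,\neg\circ f\rangle$ |
| $\langle\wedge,A,B\rangle$ | all $\langle\wedge,y,z\rangle$, $\langle\vee,y,z\rangle$ with $y\in E(A)$, $z\in E(B)$ | $\langle\vee,\neg A,\neg B\rangle$ |
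| $\langle\vee,A,B\rangle$ | all $\langle\mathrm l,y\rangle$, $\langle\mathrm r,z\rangle$ with $y\in E(A)$, $z\in E(B)$ | $\langle\wedge,\neg A,\neg B\rangle$ |
| other compound $v$ | $v$ | $v$ |

**Law 4 (Basic properties of values).** The definition is well founded, and there are finitely many values of each height. Negation is a height-preserving involution. Every $E(v)$ is nonempty, is closed under $\neg$, and contains only values of height at most $\mathrm{ht}(v)$.

*Proof.* Induction on height. Compound values of height $h$ are formed from the finitely many lower values and their extensions. If $R_n=h$, then $E(\tau_n)$ is defined after all values of height $h$ have been formed. Each row of the table preserves the stated properties. ∎

### 4.3 Interpretation of expressions

**Definition (Interpretation).** For a finite assignment $\rho$ of values to variables, the partial interpretation $[\![a]\!]\rho$ is given below. We omit $\rho$ where it is unchanged.

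| Expression | Value |
|---|---|
| $\tau_n$ with $n\in L$; $\;x$ | $\tau_n$; $\;\rho(x)$ |
| $[x:a]b$; $\;[x!a]b$ | $\langle q,[\![a]\!],\ y\mapsto[\![b]\!]\rho[x\mapsto y]\rangle$ with $q=\forall$; $\;q=\exists$ |
| $(a\,b)$ | $f([\![b]\!])$, if $[\![a]\!]=\langle q,A,f\rangle$ and $[\![b]\!]\in E(A)$ |
| $[x\doteq a^b,c:d]$ | $\langle\mathrm{def},[\![b]\!],[\![a]\!],[\![c]\!]\rangle$, if $[\![a]\!]\in E([\![b]\!])$ |
| $[a,b]$; $\;[a+b]$ | $\langle\wedge,[\![a]\!],[\![b]\!]\rangle$; $\;\langle\vee,[\![a]\!],[\![b]\!]\rangle$ |
| $a.1$; $\;a.2$ | $y$; $\;z$, if $[\![a]\!]$ is $\langle\wedge,y,z\rangle$, $\langle\vee,y,z\rangle$ or $\langle\mathrm{def},A,y,z\rangle$ |
| $[a,:b]$; $\;[:b,a]$ | $\langle\mathrm l,[\![a]\!]\rangle$; $\;\langle\mathrm r,[\![a]\!]\rangle$ |
| $[a?b]$ | $\langle?,\langle\vee,A,B\rangle,h\rangle$, if $[\![a]\!]=\langle q,A,f\rangle$ and $[\![b]\!]=\langle q',B,g\rangle$, where $h\langle\mathrm l,y\rangle=f(y)$ and $h\langle\mathrm r,z\rangle=g(z)$ |
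| $\neg a$ | $\neg[\![a]\!]$ |

The interpretation is *strict*. All immediate subexpressions must be defined, including those that the value ignores. The scope of a variable with annotation $a$ must be defined for every value of that variable in $E([\![a]\!])$. The remaining requirements are conditions on tags and two *membership conditions*, one for applications and one for protected definitions.

An *environment* for $\Gamma=(x_1:a_1,\dots,x_s:a_s)$ assigns to each $x_i$ a member of $E([\![a_i]\!])$, where $a_i$ is interpreted using the preceding assignments. The context is *defined* if each $a_i$ is defined at every environment for the preceding declarations.

**Law 5 (Reduction preserves values).** If $[\![a]\!]\rho$ is defined and $a\to b$, then $[\![b]\!]\rho=[\![a]\!]\rho$. Congruent expressions that are both defined at $\rho$ have the same value.

*Proof.* If $[\![c]\!]\rho=y$ and $[\![b]\!]\rho[x\mapsto y]$ is defined, induction on $b$ gives
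$$[\![b[c/x]]\!]\rho=[\![b]\!]\rho[x\mapsto y].\tag{1}$$
This handles the first $\beta$-rule, since the membership condition places the argument in the domain. The other rules follow directly from the tables. A step inside an expression preserves the values of its immediate subexpressions, and hence also the ranges of its bound variables. The last assertion follows from the Church–Rosser property. ∎

**Law 6 (Soundness).** Suppose $\vdash a:b$. There are a finite set $L_0$ and a number $g$ such that, in every frame with $L\supseteq L_0$ and all gaps at least $g$, both expressions are defined and $[\![a]\!]\in E([\![b]\!])$.

*Proof.* Fix a derivation. Let $L_0$ contain the indices of its constants, and let $g$ be its number of rule instances. We prove three claims by induction on subderivations, for all environments of the context concerned.

1. For $a:b$, the context and both expressions are defined, and $[\![a]\!]\in E([\![b]\!])$.
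2. For $a<\tau_n$, derived with $\delta$ rule instances: if $a$ is defined, then $\mathrm{ht}[\![a]\!]\le R_j+\delta$ for some level $j<n$. In particular, $\mathrm{ht}[\![a]\!]\le R_n$.
3. For $a\le b$: if $a$ is defined, then so is $b$, and $E([\![a]\!])\subseteq E([\![b]\!])$.

*Claim 1.* Rules *start* and *weak* type the new annotation in a premise. Every other typing rule except *ax* has a typing premise whose context begins with that of the conclusion. Hence contexts are defined. In particular, so is the annotation in *abs*.

Rule *ax* holds because $\mathrm{ht}(\tau_n)=R_n$. Rules *start* and *weak* follow from the definition of environments. Rule *conv* uses Law 5, *inc* uses Claim 3, and *neg* uses closure under $\neg$.

Rules *abs* and *appl* use the $\forall$-row of the table of extensions. Rules *def* and *ch* use the $\exists$-row. In both cases, (1) handles the substitutions. Rules *prd*, *sum* and *pr* use the $\wedge$-row, and *inj* uses the $\vee$-row. In *case*, the two function values have domain components $[\![c_1]\!]$ and $[\![c_2]\!]$, and all their results lie in $E([\![d]\!])$. This gives the conclusion.

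*Claim 2.* Rule *ord*$_<$ is immediate. Rule *typ*$_<$ follows from Claim 1 and Law 4. Each remaining rule forms a value whose components are values of the expressions in its premises, and so adds at most one to the height.

*Claim 3.* Rule *refl*$_\le$ is immediate. For *emb*$_\le$, members of $E([\![a]\!])$ have height at most $R_n$, by Claim 2 and Law 4. For the remaining rules, the table of extensions is monotone in the sets $E(f(y))$ for a fixed domain, and in both components of $\wedge$ and $\vee$. ∎

### 4.4 Covers

A cover hides the values of one frame inside the atoms of another.

**Definition (Cover).** A frame $\mathcal F$ *covers* $\mathcal G$ if it has all levels of $\mathcal G$ and, for each such level $n$,
$$\mathrm{At}^{\mathcal F}_n=\{\tau_n\}\cup\{\lceil v\rceil_n: v\in E^{\mathcal G}(\tau_n)\}.$$
Here the $\lceil v\rceil_n$ are new atoms with
$$E(\lceil v\rceil_n)=\{\lceil y\rceil_n:y\in E^{\mathcal G}(v)\},\qquad\neg\lceil v\rceil_n=\lceil\neg v\rceil_n.$$

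By Law 4, every frame has covers with any finite superset of its levels and any positive gaps.

Define a partial map $\varphi$ from values of $\mathcal F$ to values of $\mathcal G$ by recursion on height:

- $\varphi\tau_n=\tau_n$ and $\varphi\lceil v\rceil_n=v$ for levels $n$ of $\mathcal G$. On other atoms, $\varphi$ is undefined.
- $\varphi\langle q,A,f\rangle=\langle q,A',f'\rangle$ if $\varphi A=A'$ and $\varphi(f(y))=f'(\varphi y)$ for all $y\in E(A)$ whose image is defined and lies in $E(A')$.
- On other compound values, $\varphi$ acts componentwise, provided the result is a value.

Part *i* below shows that there is at most one such $f'$. Let $\mathrm{lv}(v)$ be $n$ for $v\in\mathrm{At}_n$, and the maximum of $\mathrm{lv}$ over the components for compound $v$.

**Law 7 (Properties of covers).**

- *i:* If $\varphi A$ is defined, every member of $E(\varphi A)$ is the image of a member of $E(A)$.
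- *ii:* If $\varphi v$ is defined, then $\varphi(\neg v)=\neg\varphi v$ and $\mathrm{lv}(\varphi v)\le\mathrm{lv}(v)$. For compound $v$, the image has the same tag, and each of its components is the image of a component of $v$.
- *iii:* If $a$ is defined at $\rho$ in $\mathcal F$ and at $\varphi\circ\rho$ in $\mathcal G$, then $\varphi([\![a]\!]\rho)=[\![a]\!](\varphi\circ\rho)$.

*Proof.* *i:* We use induction on height, simultaneously with the definition of $\varphi$. Let $y'\in E(\varphi A)$. If $A$ is an atom of level $n$, take $\lceil y'\rceil_n$.

Let $A=\langle\forall,B,f\rangle$, $\varphi A=\langle\forall,B',f'\rangle$ and $y'=\langle q,B',g'\rangle$. For $x\in E(B)$ with $\varphi x\in E(B')$, the induction hypothesis provides $g(x)\in E(f(x))$ with image $g'(\varphi x)$. For other $x$, choose any $g(x)\in E(f(x))$. Then $\langle q,B,g\rangle$ is a preimage of $y'$.

For $A=\langle\exists,B,f\rangle$ and $y'=\langle\mathrm{def},B',x',z'\rangle$, first lift $x'$ to some $x\in E(B)$, then lift $z'$ to $E(f(x))$. For $\wedge$ and $\vee$, lift componentwise. In the remaining cases $A$ itself is a preimage.

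*ii:* The assertion about components follows from *i*, and the other assertions follow by induction. For the atom $\lceil v\rceil_n$, note that $\mathrm{ht}(v)\le R^{\mathcal G}_n$ implies $\mathrm{lv}(v)\le n$.

*iii:* Induction on $a$. For abstractions, the hypotheses for annotation and body give exactly the defining condition of $\varphi$. For applications, definedness in both frames places the two arguments in their respective domains, so that condition applies. Case distinctions inherit the condition from their branches. Negation uses *ii*. All other cases are componentwise. ∎

**Definition (Loose extension).** Put $E^\circ(\tau_n)=\mathrm{At}_n\cup\{v:\mathrm{lv}(v)<n\}$, and $E^\circ(\alpha)=E(\alpha)$ for other atoms. For compound values, use the table of extensions with $E^\circ$ in place of $E$, except that in the $\forall$- and $\exists$-rows $y$ still ranges over $E(A)$.

Thus $E^\circ$ checks levels where $E$ checks heights. A value of height at most $R_n$ either lies in $\mathrm{At}_n$ or has level below $n$. By induction, $E(A)\subseteq E^\circ(A)$.

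**Law 8 (Transfer of membership).** Let $\mathcal F$ cover $\mathcal G$. Suppose $y\in E^\circ(A)$ in $\mathcal F$, and $\varphi y$ and $\varphi A$ are defined.

- *i:* $\varphi y\in E^\circ(\varphi A)$.
- *ii:* Suppose also that the frames have the same levels. Let $T$ bound $\mathrm{ht}(y)$ and all $R^{\mathcal F}_n$, and assume
$$R^{\mathcal G}_{j'}-R^{\mathcal G}_j\ \ge\ T-R^{\mathcal F}_j\quad\text{for consecutive levels }j<j'.\tag{2}$$
Then $\varphi y\in E(\varphi A)$.

*Proof.* We first prove a height estimate under the assumptions of *ii*. By (2), the difference $\theta(n)=R^{\mathcal G}_n-R^{\mathcal F}_n$ is nondecreasing. Whenever $\varphi v$ is defined,
$$\mathrm{ht}(\varphi v)\le\mathrm{ht}(v)+\theta(\mathrm{lv}(v)).\tag{3}$$
Indeed, an atom of level $n$ has an image of height at most $R_n^{\mathcal G}$. The compound case follows by induction from Law 7(*ii*).

Now prove both parts by induction on $A$.

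Let $A=\tau_n$. If $y\in\mathrm{At}_n$, then $\varphi y\in E(\tau_n)$. Otherwise $j=\mathrm{lv}(y)<n$. Then Law 7(*ii*) gives part *i*. For part *ii*, (3) and (2) give
$$\mathrm{ht}(\varphi y)\le T+R^{\mathcal G}_j-R^{\mathcal F}_j\le R^{\mathcal G}_n.$$

If $A=\lceil v\rceil_n$, then $y=\lceil y'\rceil_n$ with $y'\in E(v)$, which gives both parts.

Let $A=\langle\forall,B,f\rangle$ and $y=\langle q,B,g\rangle$, with images $\langle\forall,B',f'\rangle$ and $\langle q,B',g'\rangle$. Every $x'\in E(B')$ has a preimage $x\in E(B)$. The induction hypothesis for $g(x)\in E^\circ(f(x))$ gives the required membership of $g'(x')$.

Let $A=\langle\exists,B,f\rangle$ and $y=\langle\mathrm{def},B,x,z\rangle$. Since $\varphi y$ is a value, $\varphi x\in E(\varphi B)$. So $\varphi(f(x))$ is the result of $\varphi A$ at $\varphi x$, and the hypothesis applies to $z\in E^\circ(f(x))$.

The cases $\wedge$ and $\vee$ are componentwise. In the remaining cases $y=A$. ∎

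### 4.5 The height law

The *context* of a subexpression occurrence lists the annotated variables in whose scope it lies. Its *values* are its interpretations at all environments for that context. We call the occurrence *total* if all these interpretations are defined. By strictness, all occurrences in a defined closed expression are total.

**Law 9 (Height law).** Let $a$ be closed and valid, of size $N$, with exactly $k+1$ different constants. Then $a$ is defined in a minimal frame in which all values of its subexpressions have height less than $\binom{N+k+2}{k+1}$.

*Proof.* Let $L=\{n_0<\dots<n_k\}$ be the indices of the constants in $a$. List the subexpression occurrences $b_1,\dots,b_N$ in left-to-right postorder. Both the proper subexpressions of $b_s$ and the annotations in its context precede $b_s$.

Suppose $b_1,\dots,b_s$ are total in a frame with levels $L$. Then
$$\text{their values have height at most }R_{n_k}+s.\tag{4}$$
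This follows by induction on $s$. A value of a variable is no higher than the value of its annotation. Application, projection and negation do not increase the maximal height. Every other operator increases it by at most one.

For $0\le j\le k$, put
$$g_j(s)=\binom{s+k-j+1}{k-j+1}.$$
Then $g_k(s)=s+1$, and Pascal's rule gives
$$g_j(s+1)=1+\sum_{i=j}^k g_i(s).\tag{5}$$
We prove the following by induction on $s$.

> In every frame with levels $L$ such that $R_{n_{j+1}}-R_{n_j}\ge g_j(s)$ for all $j<k$, the occurrences $b_1,\dots,b_s$ are total.

For $s=0$ there is nothing to prove. Let $\mathcal G$ satisfy the condition for $s+1$. Choose two further frames:

- a cover $\mathcal F$ of $\mathcal G$, with levels $L$ and gaps exactly $g_j(s)$;
- a cover $\mathcal H$ of $\mathcal F$, with enough levels and large enough gaps for Law 6 to apply to $a$.

Let $\psi:\mathcal H\rightharpoonup\mathcal F$ and $\varphi:\mathcal F\rightharpoonup\mathcal G$ be the associated maps. All occurrences are total in $\mathcal H$. By induction, $b_1,\dots,b_s$ are total in $\mathcal F$ and $\mathcal G$.

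Take an environment for the context of $b_{s+1}$ in $\mathcal G$. The annotations of this context are total in all three frames. Law 7(*i*, *iii*) therefore lets us lift the environment, one variable at a time, to $\mathcal F$ and then to $\mathcal H$.

Constants and variables are defined, and the immediate subexpressions of $b_{s+1}$ are total in $\mathcal G$. So only the tag and membership conditions remain. The tag conditions hold in $\mathcal H$ and pass to $\mathcal G$ by Law 7(*ii*, *iii*).

A membership condition has the form $y\in E(A)$. Here $y$ is the value of an immediate subexpression, and $A$ is such a value or its domain component. By Law 7(*iii*), the versions of $y$ and $A$ in the three frames correspond under $\psi$ and $\varphi$. We know that
$$y_{\mathcal H}\in E(A_{\mathcal H})\subseteq E^\circ(A_{\mathcal H}).$$
Law 8(*i*) gives $y_{\mathcal F}\in E^\circ(A_{\mathcal F})$. Put $T=R^{\mathcal F}_{n_k}+s+1$. By (4), $\mathrm{ht}(y_{\mathcal F})\le T$. By (5),
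$$T-R^{\mathcal F}_{n_j}=\sum_{i=j}^k g_i(s)<g_j(s+1),$$
so (2) holds. Law 8(*ii*) gives $y_{\mathcal G}\in E(A_{\mathcal G})$. This completes the induction.

Finally, take the minimal frame with gaps $g_j(N)$. By (4) and (5), all heights concerned are at most
$$\sum_{j<k}g_j(N)+N<g_0(N+1)=\binom{N+k+2}{k+1}.\qquad∎$$

### 4.6 Mapping to simply typed lambda-calculus

Let $\iota$ be a base type, with $\mathrm{ord}(\iota)=0$ and $\mathrm{ord}(\sigma\to\sigma')=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\sigma'))$. We use a weak form of Beckmann's theorem [2]: if a simply typed term has size $l$, and the types of all its subterms have order at most $g$, then every $\beta$-reduction from it has length at most $\exp_{g+1}(l)$.

**Law 10 (Heights bound reductions).** There is a constant $c$ with the following property. Let a closed expression of size $N$ be defined in a minimal frame, and let all values of its subexpressions have height at most $h\ge1$. Then its reduction lengths and the sizes of its reducts are at most $\exp_{ch}(N)$.

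*Proof.* *Types.* Order each extension linearly. In $E\langle\vee,A,B\rangle$, put the left injections first and use the orders of $E(A)$ and $E(B)$. Assign a nonempty list $\sigma(v)$ of simple types to each value:

- An atom receives the list $(\iota)$.
- $\langle q,A,f\rangle$ receives one *block* for each $y\in E(A)$. It consists of the curried types $\sigma(y)\to\sigma'$ for the entries $\sigma'$ of $\sigma(f(y))$.
- $\langle\wedge,y,z\rangle$, $\langle\vee,y,z\rangle$ and $\langle\mathrm{def},A,y,z\rangle$ receive the two blocks $\sigma(y)$ and $\sigma(z)$.
- $\langle\mathrm l,y\rangle$ and $\langle\mathrm r,y\rangle$ receive $\sigma(y)$.

By induction, $\sigma(\neg v)=\sigma(v)$, and all entries of $\sigma(v)$ have order at most $\mathrm{ht}(v)$.

*Terms.* For lists of terms $s$ and $t$, let $s\,t$ apply each entry of $s$ to all entries of $t$ in order. Abstraction acts on each entry. Write $s\lhd t$ for $(\lambda\vec z.s)\,t$ with $\vec z$ fresh. For nonempty $t$, each entry of $s\lhd t$ reduces in at least one step to the corresponding entry of $s$.

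When $[\![a]\!]\rho$ is defined, we define a list $a^\rho$ of terms of types $\sigma([\![a]\!]\rho)$.

| Expression | Translation |
|---|---|
| $\tau_n$ | a fixed free variable of type $\iota$ |
| $x$ | a list $\vec x$ of variables of types $\sigma(\rho(x))$ |
| $\oplus_x(a,b)$ | $s\lhd a^\rho$, where $s$ concatenates $\lambda\vec x.\,b^{\rho[x\mapsto y]}$ over $y\in E([\![a]\!]\rho)$ |
| $(a\,b)$ | the block of $a^\rho$ for $[\![b]\!]\rho$, applied to $b^\rho$ |
| $[a\oplus b]$, $\;[a?b]$ | $a^\rho\lhd b^\rho$ followed by $b^\rho\lhd a^\rho$ |
| $[x\doteq a^b,c:d]$ | $[a,c]^\rho\lhd([x:b]d)^\rho$ |
| $a.i$ | block $i$ of $a^\rho$ |
| $[a,:b]$, $\;[:b,a]$ | $a^\rho\lhd b^\rho$ |
| $\neg a$ | $a^\rho$ |

Under the assumptions of (1), induction on $b$ gives
$$(b[c/x])^\rho=b^{\rho[x\mapsto y]}[c^\rho/\vec x].$$

*Simulation.* A $\nu$-step at the root leaves the translation unchanged. A $\beta$- or $\pi$-step at the root is simulated in every entry by at least one simply typed $\beta$-step. To see this, contract the redexes introduced by $\lhd$ for the outer constructors. For the first $\beta$-rule, also contract $\lambda\vec x$ and use the substitution equation.

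Both assertions extend to steps inside an expression. Values are unchanged by Law 5, so the same blocks are selected. Moreover, each entry of a translation contains at least one entry of a translation of every immediate subexpression. Hence no step is lost.

*Estimates.* A minimal frame has at most one atom of each height. Let $V_i$ count its values of height at most $i$, and let $P_i$ be the largest length of their type lists. Then $V_0=P_0=1$, and
$$V_{i+1}\le1+3V_i^{V_i+1}+V_i^3+2V_i^2+3V_i,\qquad P_{i+1}\le2V_iP_i.$$
So $P=P_{h+1}$ is at most $\mathrm{tow}(O(h))$.

Each entry in the translation table uses $O(P^2)$ entries for immediate subexpressions and $O(P^2)$ further nodes. An entry for the whole expression therefore has size $(O(P^2))^N$. The types of its subterms have order at most $h+2$. By Beckmann's theorem, every reduction contains at most $\ell=\exp_{O(h)}(N)$ steps of kinds $\beta$ and $\pi$.

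To count $\nu$-steps, sum over all negation nodes the number of non-negation nodes below them. Every $\nu$-step decreases this sum and adds at most one node. Thus a run of $\nu$-steps starting at size $s$ has length at most $s^2$ and stays within size $2s^2$. Any other step at most squares the size. All sizes and the total length are therefore at most doubly exponential in $\ell+N$. ∎

### 4.7 Putting things together

*Proof of Theorem A.* Apply Laws 9 and 10 with $h=\binom{N+k+2}{k+1}$, which is monotone in $k$. Since $N\le h$, we have $\exp_{ch}(N)\le\mathrm{tow}((c+1)h)$. An expression has at most $N$ different constants, so one may take $k+1\le N$, and then $h\le2^{2N+1}$. ∎

*Proof of Theorem B.* Apply Law 2 with $Y=\tau$. Interpreting $\tau$ as $\mathbb N$ shows that the normal form is the Church numeral for $\mathrm{tow}(M)$. For fixed $k$, take $m$ proportional to $N$ and use $M\ge m^{k+1}$. If all constants are allowed, take $m=2$ and $k$ proportional to $N$.

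A step at most squares the size. So at least $\mathrm{tow}(M-2)-\log_2\log_2N$ steps are needed. Decreasing $\varepsilon$ absorbs the difference. ∎

*Proof of Theorem C.* For the upper bounds, normalize both expressions and compare the results. Theorem A bounds the time, and the Church–Rosser property gives correctness.

By the time hierarchy theorem, some language is decided by a one-tape machine within $\mathrm{tow}(\ell^{k+1})$ steps on inputs of large length $\ell$, but by no machine in time $O(\mathrm{tow}(\ell^{k+1}/2))$. Law 3 with $m=\ell$ maps each such input, in polynomial time, to a valid expression $t$ of size $O(\ell)$. The input is accepted exactly when $t=_\lambda\mathsf{yes}$. For small $\varepsilon$, this excludes time $\mathrm{tow}(\varepsilon N^{k+1})$. If all constants are allowed, replace $\ell^{k+1}$ by $2^\ell$ and take $m=2$, $k=\ell$.

For validity, consider
$$[x:\tau][y:\tau][z:(t\,x\,y)]\ \big(([v:x]\tau)\ z\big).$$
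If $t\to^*\mathsf{yes}$, this is valid by *conv*. Suppose that $t\to^*\mathsf{no}$ and the expression is valid. By Law 6, it is defined in a frame with an additional atom $\alpha\in\mathrm{At}_0$, where $\neg\alpha=\alpha$ and $E(\alpha)=\{\alpha\}$. Assign $\alpha$ to $x$, and $\tau_0$ to $y$ and $z$. This is an environment by Law 5. The final application then requires $\tau_0\in E(\alpha)$, a contradiction. ∎

*Proof of Theorem D.* *i:* Given $p$, choose a frame by Law 6 that contains the levels $0$ and $n$ and has an additional atom $\alpha$ as above. Then $[\![\mathsf{yes}]\!]\ne[\![\mathsf{no}]\!]$.

Directly from the tables, each $\bar w$ is defined and its value lies in the finite set $E([\![\mathrm{Str}_n]\!])$. The value of $\overline{iw}$ is determined by the letter $i$ and the value of $\bar w$: apply $f_i$ to each final result. These values are thus the states of a finite automaton reading from right to left. By Law 5, the state reached on $w$ determines whether $(p\,\bar w)=_\lambda\mathsf{yes}$. So the language is regular.

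Conversely, take a deterministic automaton for the reversed language. Represent its states by the projections of a type $S=[\tau;\dots;\tau\Rightarrow\tau]$. Since $n\ge1$, we have $S:\tau_n$. Apply the input word to $S$, the transition functions and the initial state. Then map the resulting state to $\mathsf{yes}$ or $\mathsf{no}$.

*ii:* Choose such a frame for a supposed equality test $p$. Two distinct words $v,w$ have the same value. Hence $(p\,\bar v\,\bar v)$ and $(p\,\bar v\,\bar w)$ have the same value, contradicting $[\![\mathsf{yes}]\!]\ne[\![\mathsf{no}]\!]$. ∎

## 5 Comparison to other systems and possible extensions

### 5.1 Lambda-typed and simply typed systems

The closest work is Weber's [14, 15]. His normalization proofs assign a structural skeleton, called a norm, to each expression. In $\mathtt d_\le$, the branches of a valid case distinction can have different result norms, which is the reason for his restriction. Our function values may return results of different shapes at different arguments, so no restriction is needed.

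For simple types, Statman [12] showed that convertibility is not elementary, and Mairson [8] simplified the proof. Law 3 follows their idea of counting at higher types. Schwichtenberg [11] and Beckmann [2] bounded reduction lengths in terms of order. Nguyễn [9] gives an account of the resulting Tower-completeness and extends it to safe terms. Tower-completeness allows elementary reductions, so it cannot distinguish the heights in Theorem C. A lower bound with a tower of exponential height is also known for a theory of finite typed sets, by Vorobyov [13].

Several tools above have earlier sources. Composing polymorphic type operators to obtain large types is familiar from ML [7]. The maps of Section 4.4 adapt Friedman's partial surjections between type structures [4]. Law 10 follows the idea of translating intersection types into simple types by copying terms [3]. Deriving regularity from a finite semantics is due to Hillebrand and Kanellakis [5]. The new steps are Law 1, which keeps all annotations short, and Law 9, which bounds heights independently of the derivation.

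### 5.2 Stratified polymorphism

Leivant's finitely stratified polymorphism defines the Grzegorczyk class $\mathcal E^4$ [6]. The fragment of Aehlig and Johannsen defines the elementary functions [1]. Both can test equality of Church numerals, which no level of $\mathtt d_\le$ can do by Theorem D. For predicates on Church encodings, the levels therefore do not approach the calculus of constructions.

In Leivant's system, each level of types is closed under arrows. Weber's $\tau_n$ is not: at $x=\tau_n$, the value of $[x\Rightarrow x]$ has height $R_n+1$. Pistone and Tranchini [10] note that atomic polymorphism has finite models. Law 6 gives finite models, chosen for each derivation, even though arbitrarily complex types of lower level may be used as instances.

### 5.3 Possible extensions

For validity we have proved only a lower bound. A matching upper bound would need a complete algorithm for typing and inclusion, together with an analysis of its cost. Theorem D concerns predicates on Church encodings and does not characterize the definable functions from words to words. Both questions are left open here.
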